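# Horizon-Optimal Regret with Near-Minimal Policy Switching under General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong, Wang and Yang proved that the Eluder-Condition (EC) class can be learned with regret $\widetilde O(H\sqrt{d\iota K})$ and $O(dH\log K)$ policy switches. Here $K$ is the number of episodes, $H$ the horizon, $d$ an eluder-type dimension and $\iota$ a log-covering number. We sharpen their regret on the EC class to a bound in terms of the observed noise, at the same switching cost.

For MDPs of Bellman eluder dimension $d$, we improve both bounds with one algorithm. Under realizability and Bellman completeness alone, it has regret $\widetilde O(\sqrt{dH\iota K}+dH^2\iota)$ and makes $O(dH(\log\log K+\log H))$ switches. With $O(dH\log K)$ switches, the factor $K$ in the regret becomes the cumulative variance of the return. If the stages share one hypothesis class, the horizon enters the leading regret term and the switching cost only logarithmically. Finally, we show that the $\sqrt H$ saving is impossible for zero-sum Markov games in the EC class.

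## 1 Introduction

Deploying a new policy is often far more expensive than collecting another episode with the current one. A reinforcement learning (RL) algorithm should therefore have small regret and change its policy rarely.

Xiong et al. (2023) studied this problem for a broad family of models, the EC class. When the total reward of an episode is at most one, their main theorem gives regret $\widetilde O(H\sqrt{d\iota K})$ with $O(dH\log K)$ switches. Each bound has been improved under stronger assumptions.

- Agarwal et al. (2022) and Zhao et al. (2023) save a factor $\sqrt H$ in the regret. They require the function class to contain the first and second moments of the backup of *every* bounded value function.
- Qiao et al. (2022) need only $O(HSA\log\log K)$ switches, but their MDP must be tabular.

This leaves the following question.

> **Can one algorithm attain the optimal regret and a near-minimal number of switches under Bellman completeness alone?**

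We answer yes for MDPs. Our algorithm replaces variance estimates by calibrated forecasts, which require no model of the variance. It also caps the influence of each sample. The cap determines how much Bellman error must accumulate before the policy changes.

**Table 1.** Results for MDPs. Logarithmic factors are omitted from the regret. In the second and third rows, $d$ is the generalized eluder dimension, and the switching costs are those reported by Zhao et al. (2023).

| | Closure assumption | Leading regret | Switches |
|---|---|---|---|
| Xiong et al. (2023) | Bellman completeness | $H\sqrt{d\iota K}$ | $O(dH\log K)$ |
| Agarwal et al. (2022) | two moments of every $V$ | $\sqrt{dH\iota K}$ | $\widetilde O(d^2H)$ |
| Zhao et al. (2023) | two moments of every $V$ | $\sqrt{dH\iota K}$, variance-adaptive | $\widetilde O(dH)$ |
| Theorem 4.2(a) | Bellman completeness | $\sqrt{dH\iota\,\mathrm{Var}_K}$ | $O(dH\log K)$ |
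| Theorem 4.2(b) | Bellman completeness | $\sqrt{dH\iota K}$ | $O(dH(\log\log K+\log H))$ |

Our contributions are as follows.

- On the EC class, we replace the factor $HK$ under the square root of the regret by an observable noise level $\mathsf W\le HK$ (Theorem 4.1).
- For Bellman-complete MDPs, we obtain the last two rows of Table 1, even with adversarial initial states (Theorem 4.2). The same algorithm improves the batch learning bound (Theorem 5.1).
- We prove that $dH\log K$ switches are necessary in terms of the EC parameter. We also prove that games in the EC class can force regret $\Omega(H\sqrt K)$ with logarithmic $d$ and $\iota$ (Section 6).

**Related Works.** Appendix A discusses earlier results and the origins of the techniques.

## 2 Preliminaries

**Episodic MDP.** An MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ has unknown transitions and unknown deterministic rewards. Rewards are nonnegative and sum to at most one along any trajectory. We write $V_h^\pi$ for the value of $\pi$, and $V_h^*,Q_h^*$ for the optimal values. The Bellman operator is $\mathcal T_hQ=r_h+\mathbb P_h\max_aQ(\cdot,a)$.

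In a zero-sum Markov game, the learner is the max-player and an opponent selects a policy before each episode. There $V^*$ is the Nash value, and $\mathcal T_h$ uses the max-min value in place of the maximum.

**Function Approximation.** The learner has classes $\mathcal F\subseteq\mathcal G$. Each $f\in\mathcal F$ determines values $V_{h,f}$ and a greedy policy $\pi_f$. We assume realizability: some $f^*\in\mathcal F$ gives the optimal values. Maxima are assumed to be attained and measurable, and ties are broken by a fixed rule.

**Learning Goal.** Let $\pi^k$ be the policy of episode $k$, and let $K\ge2$. Define
$$
R(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k),\qquad 
\mathrm{Var}_K=\sum_{k=1}^K\mathrm{Var}_{\pi^k}\Big(\sum_{h}r_h\,\Big|\,s_1^k\Big)\le \frac K4 .
$$
The switching cost $N_{\rm switch}$ is the number of changes of the learner's policy. The initial state is fixed unless stated otherwise. We write $\mathbb E_k$ for expectation given the past, the initial state and the policies of episode $k$. The letter $C$ denotes absolute constants.

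## 3 Eluder-Condition Class

A *query* $z=(h,f',\eta)$ consists of a stage, the hypothesis being played, and the current state and actions. Let $\zeta$ be the next state. The learner observes a vector-valued loss $\ell(z,\zeta;f,g)$, scaled so that $\|\ell\|\le1$. The error of $f$ at $z$ is
$$e(z,f)=\mathbb E_\zeta\,\ell(z,\zeta;f,f).$$

We allow stages to pool their data. Partition $[H]$ into $m$ *blocks* of at most $\bar H$ stages each, and put $T=K\bar H$. **The setting of Xiong et al. is $m=H$, $\bar H=1$, $T=K$.**

**Definition 3.1 (EC class).** Consider sequences $(z_i,f_i)_{i\le n}$ with $f_i\in\mathcal F$ and $z_i=(h_i,f_i,\eta_i)$, whose stages lie in one block. Write $e_{ij}=\|e(z_i,f_j)\|$. An EC class with parameters $d\ge1$ and $\kappa$ satisfies one of the following two conditions.

- **(E1) $\ell_2$-eluder condition.** Let $n\le T^3$ and $\lambda\ge1$. If $\sum_{i<j}e_{ij}^2\le\lambda$ for all $j$, then $\sum_{j}e_{jj}^2\le d\lambda\log(2n)$.
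- **(E2) Eluder dimension.** Let $\epsilon\ge1/T$. If $\sum_{i<j}e_{ij}^2\le\epsilon^2<e_{jj}^2$ for all $j$, then $n\le d$.

It also satisfies **$\kappa$-dominance**: if the learner plays $\pi_{f^k}$ in episode $k$, then with probability at least $1-\delta$,
$$\sum_k\big(V_{1,f^k}-V_1^{\pi^k}\big)(s_1)\le\kappa\sum_k\mathbb E_k\sum_h\|e(z_h^k,f^k)\|.$$

We call the class *uncoupled* if its eluder condition also holds when the second coordinate of $z_i$ is arbitrary. This is automatic when $\ell$ does not depend on $f'$.

**Definition 3.2 (Decomposable loss; Chen et al., 2022).** There is a map $\mathcal T:\mathcal F\to\mathcal G$ with $\mathcal Tf^*=f^*$ such that, for all $f\in\mathcal F$ and $g\in\mathcal G$,
$$\ell(z,\zeta;f,g)-\mathbb E_\zeta\,\ell(z,\zeta;f,g)=\ell(z,\zeta;f,\mathcal Tf).$$

In particular, $e(\cdot,f^*)=0$. Moreover, the *direction*
$$\Delta_{f,g}(z)=\ell(z,\zeta;f,f)-\ell(z,\zeta;f,g)$$
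does not depend on $\zeta$, and $\Delta_{f,\mathcal Tf}=e(\cdot,f)$.

Let $N$ bound, in each block, the $1/T$-covering number of $\{\ell(\cdot,\cdot;f,g):f\in\mathcal F,g\in\mathcal G\}$ in the supremum norm. Set
$$\iota=\log(8mN^3/\delta),\qquad L=\log(2T),\qquad \Gamma=md\iota L .$$

Two conventions differ from those of Xiong et al. First, we use a finer resolution: length $K^3$ instead of $K$ in (E1), and scale $1/K$ instead of $1/\sqrt K$ in (E2). Second, our covers are uniform in $f'$. Neither change affects the orders of $d$ and $\iota$ for tabular, linear or generalized linear classes.

**Example 3.3 (Bellman-complete class).** In an MDP, let the hypotheses be tuples of action-value functions, with values in $[0,1]$ for $\mathcal F$ and in $[0,2]$ for $\mathcal G$, and with $f_{H+1}=0$. Suppose that $Q^*\in\mathcal F$ and that $(\mathcal T_hf_{h+1})_h\in\mathcal G$ for all $f\in\mathcal F$. Then
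$$\ell=\tfrac12\big(g_h(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1})\big)$$
is decomposable and does not depend on $f'$. For $m=H$, condition (E2) says that the $D_\Delta$-type Bellman eluder dimension (Jin et al., 2021) at scale $2/K$ is at most $d$.

## 4 Rare Policy Switch Problem

The following quantities are kept separately for each block. Number the block's samples $(z_t,\zeta_t)$ chronologically, and let $k(t)$ be the episode of sample $t$. Put $y_t(f)=\ell(z_t,\zeta_t;f,f)$.

Fix a set $\mathcal D$ of at most $N^2$ directions that approximates every $\Delta_{f,g}$ to within $4/T$. To obtain one, group the pairs $(f,g)$ by the cover elements nearest to $\ell(\cdot;f,f)$ and $\ell(\cdot;f,g)$, and take one pair from each group.

**Capped Scores.** Given a parameter $\tau\ge1$ and weights $w_t\in[0,1]$, define
$$
u_{t,\Delta}(w)=\frac{\Delta(z_t)}{w+\tau\|\Delta(z_t)\|},\qquad 
S^k(f)=\max_{\Delta\in\mathcal D}\sum_{k(t)\le k}\Big\langle u_{t,\Delta}(w_t),\;y_t(f)-\tfrac12\Delta(z_t)\Big\rangle ,
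$$
with $0/0=0$. Each summand is the excess squared loss $\|y_t(f)\|^2-\|y_t(f)-\Delta(z_t)\|^2$ divided by $2(w_t+\tau\|\Delta(z_t)\|)$. The *plain score* $S^k_\circ(f)$ is the same expression with $w_t$ and $\tau$ replaced by $1$.

**Calibrated Weights.** Let $\mathscr B^{k-1}$ be the confidence set used in episode $k$. The weight $w_t$ is a forecast of
$$Y_t=\max_{f\in\mathscr B^{k(t)-1}}\|y_t(f)\|^2\in[0,1],$$
made without using $\zeta_t$. Start with $M_0=1$ and $M_\Delta=1/|\mathcal D|$ for each $\Delta\in\mathcal D$. At sample $t$, let
$$
F_t(w)=\sum_{\Delta\in\mathcal D}M_\Delta\|u_{t,\Delta}(w)\|^2-M_0,\qquad w_t=\min\{w\in[0,1]:F_t(w)\le0\},\tag{4.1}
$$
with $w_t=1$ if this set is empty. Then update
$$
M_\Delta\leftarrow M_\Delta\big(1+\tfrac12\|u_{t,\Delta}(w_t)\|^2(Y_t-w_t)\big),\qquad M_0\leftarrow M_0\big(1-\tfrac12(Y_t-w_t)\big).\tag{4.2}
$$

> **Algorithm 1 (EC with calibrated weights).**
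> **Input:** $\tau$ and a checking period $n_0$. Set $\beta=18\iota$ and $\mathscr B^0=\mathcal F$.
>
> For $k=1,\dots,K$:
> 1. Compute $\pi^k$ with one of two planners.
>    - *Global:* $\pi^k=\pi_{f^k}$, where $f^k=\arg\max_{f\in\mathscr B^{k-1}}V_{1,f}(s_1)$.
>    - *Local* (for Example 3.3): $\pi_h^k(s)=\arg\max_a\max_{f\in\mathscr B^{k-1}}f_h(s,a)$.
> 2. Set $\mathscr M^k=\mathscr B^{k-1}$ if the class is uncoupled, and $\mathscr M^k=\{f^k\}$ otherwise.
> 3. Play $\pi^k$ and compute the new weights by (4.1) and (4.2).
> 4. If $n_0$ divides $k$, and $S^k(f)>37\beta$ for some block and some $f\in\mathscr M^k$, *update*:
> $$\mathscr B^k=\{f\in\mathscr B^{k-1}: S^k(f)\le\beta\text{ and }S^k_\circ(f)\le\beta\text{ in every block}\}.$$
> Otherwise, or if this set is empty, keep $\mathscr B^k=\mathscr B^{k-1}$.

Let $\mathsf W\le HK$ be the sum of $Y_t$ over all samples of all blocks.

**Theorem 4.1.** *Consider an EC class with a decomposable loss. Run Algorithm 1 with the global planner, $n_0=1$ and any $\tau\ge\bar H$. With probability at least $1-2\delta$,*
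$$R(K)\le C\kappa\big(\sqrt{\Gamma\,\mathsf W}+\Gamma\tau\big),\qquad N_{\rm switch}\le CmdL .$$
*Under (E2), on the same event,*
$$N_{\rm switch}\le Cmd\log\Big(2L+\frac{T}{d\iota\tau^2}\Big).\tag{4.3}$$

Take $m=H$ and $\tau=1$. The crude bound $\mathsf W\le HK$, together with the trivial bound $R(K)\le\kappa HK$, recovers the main theorem of Xiong et al. For MDPs, the local planner makes $\mathsf W$ much smaller. This gives our main result.

**Theorem 4.2.** *Consider a Bellman-complete class satisfying (E1) or (E2). The initial states may be chosen adversarially. Run Algorithm 1 with the local planner and $n_0=1$. Each statement holds with probability at least $1-\delta$.*

*(a) With $\tau=\bar H$,*
$$R(K)\le C\big(\sqrt{md\iota L\,\mathrm{Var}_K}+mdH\iota L\big),\qquad N_{\rm switch}\le CmdL .$$

*(b) Under (E2), with $\tau=\max\{\bar H,\sqrt{K/\Gamma}\}$,*
$$R(K)\le C\big(\sqrt{md\iota LK}+mdH\iota L\big),\qquad N_{\rm switch}\le Cmd\log(2HL).$$

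The case $m=H$ gives the last two rows of Table 1. The regret bound is never worse than that of Xiong et al., because $R(K)\le K$ and $\min\{K,dH^2\iota L\}\le H\sqrt{d\iota LK}$. It is better by the full factor $\sqrt H$ once $K\ge dH^3\iota L$.

Part (a) does not require knowledge of $d$. For $m=1$, the leading regret term and the switching cost depend on $H$ only logarithmically. Examples are in Appendix B, and the proofs are in Appendix C.

**Comparison with Previous Algorithms.** Agarwal et al. (2022) and Zhao et al. (2023) estimate each conditional variance by regression, which is why they need second-moment completeness. Our weights may be wrong at any given sample. They only have to dominate the squared residuals on average along each direction in $\mathcal D$, and (4.1) enforces this for every data sequence.

Xiong et al. switch once enough *squared* error has accumulated. In our rule, an error $x$ counts for at most $x/\tau$, so each switch requires an *absolute* error of order $\tau\iota$. The plain score then uses this data without the cap $1/\tau$ to eliminate hypotheses. Switching with one score and eliminating with both is what yields (4.3).

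## 5 Batch Learning Problem

Now the policy may change only on a predetermined grid of at most $B$ batches. The cap limits how much weighted error a batch can add, so Algorithm 1 handles this constraint as well.

**Theorem 5.1.** *Let $m=H$, $n_0=\lceil K/B\rceil$ and $\tau=\max\{1,n_0/\iota\}$. For the class and planner of Theorem 4.1, with probability at least $1-2\delta$,*
$$R(K)\le C\kappa\Big(\sqrt{dH\iota L\,\mathsf W}+dH\iota L+\frac{dHKL}{B}\Big).$$
*For the class and planner of Theorem 4.2, with probability at least $1-\delta$,*
$$R(K)\le C\Big(\sqrt{dH\iota L\,\mathrm{Var}_K}+dH^2\iota L+\frac{dHKL}{B}\Big).$$
*In both cases $N_{\rm switch}\le CdHL$.*

The corresponding bound of Xiong et al. is $\widetilde O(\kappa H\sqrt{d\iota K}\log K+\kappa dHK(\log K)^2/B)$.

## 6 Lower Bounds

Two known bounds show that Theorem 4.2 is nearly tight.

- Linear MDPs of dimension $p$ force regret $\Omega(p\sqrt{HK})$ for large $K$ (Zhou et al., 2021, after dividing rewards by $H$). Here $d,\iota=\widetilde O(p)$, so our leading term is optimal up to logarithms.
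- In tabular MDPs, regret $\widetilde O(\sqrt K)$ with deterministic policies requires $\Omega(HSA\log\log K)$ switches (Qiao et al., 2022). Here (E2) holds with $d=SA$. Our policies are deterministic, so the count in part (b) is optimal up to the additive $\log H$.

Under (E1) alone, the count in part (a) is optimal up to a constant.

**Proposition 6.1.** *For $d,H\ge1$ and $K\ge3$, there is a family of MDPs with a common Bellman-complete class that satisfies (E1) with parameter $12d$ and $m=H$, and has $\log N=O(\log(2d\log K))$. Any algorithm that plays deterministic policies and switches at most $\frac12dH\log K-1$ times has expected regret at least $K^{3/4}/2$ on some member.*

The next result shows that Theorem 4.2 cannot be extended to the entire EC class, whatever the number of switches.

**Theorem 6.2.** *Let $H\ge3$ be odd and $K\ge\max\{H^2,500\}$. There is a family of zero-sum Markov games with common classes $\mathcal F\subseteq\mathcal G$, each game forming an EC class with a decomposable loss and with $m=H$, $\kappa=2$, $d=O(\log K)$ and $\log N=O(\log K)$. Against one fixed opponent, every algorithm has $\mathbb E R(K)\ge(H-1)\sqrt K/24$ on some member.*

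## 7 Conclusion

Under Bellman completeness alone, horizon-optimal regret is compatible with a doubly logarithmic number of policy switches. For Markov games, the linear dependence on $H$ is necessary. We do not know whether the additive regret term $dH^2\iota$ or the $\log H$ in the switching cost is necessary. Like the algorithm of Xiong et al., ours optimizes over a confidence set, and we make no claim of computational efficiency.

# Appendix

## A Related Work

**RL with General Function Approximation.** The eluder dimension is due to Russo and Van Roy (2013). Our confidence sets descend from those of Jin et al. (2021) and Chen et al. (2022). Acting greedily for the upper envelope of a version space goes back to Wen and Van Roy (2013).

Optimal horizon dependence rests on the law of total variance (Azar et al., 2017) and on weighted regression (Zhou et al., 2021). Zhang et al. (2021) use clipped test directions. Wang et al. (2024) obtain variance-dependent bounds under distributional completeness, and Bakhtiari et al. (2026) obtain first-order bounds under Bellman completeness. For contextual bandits with unknown variances, see Pacchiano (2024) and Jia et al. (2024).

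The rule (4.1) is an instance of defensive forecasting (Vovk et al., 2005). Its guarantee is akin to online moment multicalibration (Gupta et al., 2022).

**RL with Adaptivity Constraints.** Logarithmic switching costs are known for tabular MDPs (Bai et al., 2019), linear MDPs (Wang et al., 2021) and linear Bellman-complete MDPs (Qiao et al., 2023). Zhang et al. (2022) attain near-optimal tabular regret in $O(H+\log\log K)$ batches with randomized policies.

Switching when a fit statistic crosses a threshold, and charging each switch to an eluder sum, are ideas of Xiong et al. (2023). Repeated squaring of scales is familiar from bandits with few switches (Cesa-Bianchi et al., 2013). Here it occurs only in the analysis.

## B Concrete Examples

**Lemma B.1.** *Let $c\ge1$. Suppose each block has a $p$-dimensional space of real functions containing, for every $f$, some $g_f$ with $|g_f|/c\le\|e(\cdot,f)\|\le c|g_f|$. Then (E1) holds in uncoupled form with $d=4c^4p$.*

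**Linear Bellman-complete MDPs.** Suppose that Bellman backups preserve linearity in $p$ features, as in a linear MDP. Let $\mathcal F_h$ and $\mathcal G_h$ be the linear functions with values in $[0,1]$ and $[0,2]$ respectively. Then $d=O(p)$ by Lemma B.1, and $\log N=O(p\log K)$. Theorem 4.2(a) gives
$$R(K)=\widetilde O\big(p\sqrt{H\,\mathrm{Var}_K}+p^2H^2\big),\qquad N_{\rm switch}=O(pH\log K).$$
At this switching cost, Qiao et al. (2023) obtain regret $\widetilde O(pH\sqrt K)$. For linear MDPs, the computationally efficient algorithm of Zhao et al. (2026) has worst-case regret $\widetilde O(p\sqrt{HK}+p^5H^3)$ in our normalization.

**Shared parameters.** Suppose instead that one parameter vector serves all stages, with features $\phi(h,s,a)\in\mathbb R^p$, and that backups preserve this class. Taking $m=1$ gives regret $\widetilde O(p\sqrt{\mathrm{Var}_K}+p^2H)$ with $O(p\log(KH))$ switches.

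## C Proof of the Upper Bounds

We treat any $n_0$ and any $\tau\ge\bar H\max\{1,n_0/\iota\}$. Since $\iota\ge2$, this covers all three theorems. Define
$$\psi_t(x)=\frac{x^2}{w_t+\tau x},\qquad \Psi^k(f)=\sum_{k(t)\le k}\psi_t(\|e(z_t,f)\|).$$
Define $\Psi_\circ^k$ in the same way with $w_t$ and $\tau$ replaced by $1$.

The function $\psi_t$ is nondecreasing, 1-Lipschitz and at most $x/\tau$. Also, $\psi_t(x)/x^2$ is nonincreasing. Hence, for $x>0$ and $x'\ge0$,
$$\psi_t(x)\min\{1,x'^2/x^2\}\le\psi_t(x').\tag{C.1}$$

We use three lemmas, proved in Appendix E.

**Lemma C.1 (Calibration).** *For every data sequence, every initial segment of a block's samples and every $\Delta\in\mathcal D$, with $u_t=u_{t,\Delta}(w_t)$,*
$$\sum_t\|u_t\|^2Y_t\le3\sum_t\|u_t\|^2w_t+4\iota,\qquad \sum_tw_t\le3\sum_tY_t+3 .$$

**Lemma C.2 (Scores).** *With probability at least $1-\delta/2$, for all blocks, all $k$ and all $f\in\mathscr B^{k-1}$,*
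$$\tfrac14\Psi^k(f)-\beta\le S^k(f)\le4\Psi^k(f)+\beta ,$$
*and the same inequalities hold for $S^k_\circ$ and $\Psi^k_\circ$.*

**Lemma C.3 (Weighted eluder bound).** *Attach a hypothesis $f_t$ to each sample of a block, so that the eluder condition applies to the sequence $(z_t,f_t)$. Let $D\ge\iota$, and suppose that $\sum_{s\le t}\psi_s(e_{st})\le D$ for every $t$.*

*(a) Under (E1) or (E2), $\sum_t\psi_t(e_{tt})\le37dLD$.*

*(b) Assume (E2). Suppose that the samples form consecutive epochs and that $f_t$ is constant on each. Suppose also that $\sum_se_{st}^2\le D$, where $s$ ranges over the epochs preceding that of $t$. Then*
$$\sum_t\psi_t(e_{tt})\le CdD\log\Big(2L+\frac T{d\iota\tau^2}\Big).$$

We also use two standard bounds. For adapted $Z_k\in[0,H]$, each of
$$\sum_k\mathbb E_kZ_k\le2\sum_kZ_k+2H\iota,\qquad \sum_kZ_k\le2\sum_k\mathbb E_kZ_k+H\iota\tag{C.2}$$
holds with probability at least $1-e^{-\iota}\ge1-\delta/8$. They follow from Markov's inequality and the bounds $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. We apply each once, and work on these events and that of Lemma C.2.

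### C.1 Proof of Theorem 4.1

Apart from the use of dominance, this subsection applies to both planners.

**Confidence sets.** We have $\Psi^k(f^*)=\Psi^k_\circ(f^*)=0$. By Lemma C.2 and induction, $f^*\in\mathscr B^k$ for every $k$.

If an update occurs after episode $a$, then every $f\in\mathscr B^a$ satisfies, in every block,
$$\Psi^a(f)\le8\beta,\qquad \sum_{k(t)\le a}\|e(z_t,f)\|^2\le2\Psi^a_\circ(f)\le16\beta .\tag{C.3}$$

We claim that
$$\Psi^k(f)\le D:=153\beta\qquad\text{for all }k\text{ and all }f\in\mathscr M^k.\tag{C.4}$$
Let $k'$ be the largest multiple of $n_0$ that is less than $k$. If $k'=0$ or an update occurred at $k'$, then $\Psi^{k'}(f)\le8\beta$. Otherwise $f\in\mathscr M^{k'}$ and $S^{k'}(f)\le37\beta$, so $\Psi^{k'}(f)\le152\beta$. The later samples add at most $n_0\bar H/\tau\le\iota$. This proves (C.4).

**Proof of Regret.** Let $b_t=\max_{f\in\mathscr M^{k(t)}}\|e(z_t,f)\|$. Let $\Phi=\sum_t\psi_t(b_t)$, where sums over $t$ now include all blocks. Apply Lemma C.3(a) to the maximizers, using (C.4). This gives $\Phi\le C\Gamma$.

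By Cauchy–Schwarz, $(\sum_tb_t)^2\le\Phi\sum_t(w_t+\tau b_t)$. Solving this inequality and using Lemma C.1,
$$\sum_tb_t\le\sqrt{\Phi(3\mathsf W+3m)}+\tau\Phi .$$
Let $Z_k$ be the sum of $b_t$ over episode $k$. Since $m\le\Gamma$ and $H\iota\le\Gamma\tau$, the first bound in (C.2) yields
$$\sum_k\mathbb E_kZ_k\le C\big(\sqrt{\Gamma\mathsf W}+\Gamma\tau\big).\tag{C.5}$$
For the global planner, $V_{1,f^k}(s_1)\ge V_1^*(s_1)$ and $f^k\in\mathscr M^k$. Dominance therefore gives $R(K)\le\kappa\sum_k\mathbb E_kZ_k$.

**Proof of Switch Cost.** The updates divide the episodes into epochs. The policy and $\mathscr M^k$ are constant within each epoch.

For all samples of an epoch, let $f_t$ be the hypothesis that triggers the update ending it. In a final epoch with no update, use any fixed member of $\mathscr M^k$.

In the triggering block, this hypothesis has $\Psi\le8\beta$ at the start of the epoch, by (C.3). At the end it has $\Psi>9\beta$, by Lemma C.2. Hence
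$$\beta N_{\rm switch}\le\sum_t\psi_t(\|e(z_t,f_t)\|).$$
By (C.3) and (C.4), this choice of $f_t$ meets the sequence conditions of both parts of Lemma C.3. Summing over the $m$ blocks gives both switching bounds. ∎

### C.2 Proof of Theorem 4.2

Fix an episode and write $\pi=\pi^k$ and $\mathscr B=\mathscr B^{k-1}$. Define
$$
\varepsilon_h(s)=\max_{f\in\mathscr B}\big|(f_h-\mathcal T_hf_{h+1})(s,\pi_h(s))\big|,\qquad 
U_h(s)=\mathbb E_\pi\Big[\sum_{j\ge h}\varepsilon_j(s_j)\,\Big|\,s_h=s\Big].
$$
Then $U_1(s_1^k)=2\mathbb E_kZ_k$. We claim that every $f\in\mathscr B$ satisfies
$$V_h^\pi(s)-U_h(s)\le f_h(s,\pi_h(s))\le V_{h,f}(s)\le V_h^\pi(s)+U_h(s).\tag{C.6}$$

We use backward induction from $h=H+1$, where all terms vanish. The first inequality follows from
$$f_h(s,\pi_h(s))\ge(r_h+\mathbb P_hV_{h+1,f})(s,\pi_h(s))-\varepsilon_h(s).$$
The second holds by definition. For the third, let $f'\in\mathscr B$ attain the local planner's maximum at $s$. Then
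$$V_{h,f}(s)\le f'_h(s,\pi_h(s))\le(r_h+\mathbb P_hV_{h+1,f'})(s,\pi_h(s))+\varepsilon_h(s),$$
and the induction hypothesis applies to $f'$. This proves (C.6).

Taking $f=f^*$ in (C.6) gives $R(K)\le\mathsf U:=2\sum_k\mathbb E_kZ_k$.

It remains to bound $\mathsf W$. The variables $\xi_h=r_h+V_{h+1}^\pi(s_{h+1})-V_h^\pi(s_h)$ are martingale differences whose sum is the centered return. Thus $\mathbb E_k\sum_h\xi_h^2$ is the variance of the return. The sample at stage $h$ satisfies
$$2y_t(f)=\big[f_h(s_h,a_h)-V_h^\pi(s_h)\big]-\xi_h-\big[V_{h+1,f}(s_{h+1})-V^\pi_{h+1}(s_{h+1})\big].$$
Each bracket has absolute value at most one. By (C.6), it is also at most the corresponding value of $U$, for all $f\in\mathscr B$ at once. Therefore
$$Y_t\le\xi_h^2+U_h(s_h)+U_{h+1}(s_{h+1}).$$
Since $\mathbb E_kU_h(s_h)\le U_1(s_1^k)$, the second bound in (C.2) gives
$$\mathsf W\le2\,\mathrm{Var}_K+4H\mathsf U+H\iota .$$
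Insert this in (C.5), and absorb $\sqrt{\Gamma H\mathsf U}$ into the left side by the AM–GM inequality. The result is
$$R(K)\le\mathsf U\le C\big(\sqrt{\Gamma\,\mathrm{Var}_K}+\Gamma(H+\tau)\big).\tag{C.7}$$

Together with the first switching bound, this proves part (a). In part (b), we have $\Gamma\tau\le\sqrt{\Gamma K}+\Gamma H$ and $T/(d\iota\tau^2)\le m\bar HL\le H^2L$. Now (C.7) and (4.3) give the claim. ∎

### C.3 Proof of Theorem 5.1

Updates occur only at multiples of $n_0$, so there are at most $B$ batches. The choice of $\tau$ gives $\Gamma\tau\le C(dH\iota L+dHKL/B)$. Substitute this in (C.5) and (C.7). The switching bound was proved in Section C.1. ∎

## D Proof of the Lower Bounds

### D.1 Proof of Proposition 6.1

We adapt the usual hidden-arm argument (Bai et al., 2019). Let $A=\lceil d\log K\rceil$ and $\epsilon=K^{-1/4}$. At each stage the agent either continues or takes one of $A$ exits to an absorbing state. One of the $AH$ exits pays $\epsilon$, and all other rewards are zero.

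Let $\mathcal F_h$ consist of the possible functions $Q_h^*$, and let $\mathcal G_h$ consist of the possible backups of $\mathcal F_{h+1}$. Both have $O(A)$ elements.

Every error lies in $\{0,\pm\epsilon/2\}$, and errors vanish at the absorbing state. Assume the premise of (E1). For each of the $A+1$ other state-action pairs of a stage, apply the premise at the last index $j$ visiting that pair with $e_{jj}\ne0$. It shows that the pair contributes at most $\lambda+1$ to $\sum_je_{jj}^2$. Hence
$$\sum_je_{jj}^2\le\min\{n\epsilon^2,\,2(A+1)\lambda\}\le12d\lambda\log(2n).$$
The last step uses the first term when $n\le\sqrt K$, and the second otherwise.

A deterministic policy tries at most one exit, so the algorithm tries at most $AH/2$ exits. Until it succeeds, it sees only zero rewards. It therefore misses a uniformly random paying exit with probability at least $1/2$, and then suffers regret $K\epsilon$. ∎

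### D.2 Proof of Theorem 6.2

**Construction.** Write $H=2J+1$ and set $\gamma=1/(6\sqrt K)$. Then $\gamma\le1/128$ and $J\gamma\le1/2$.

Let $q=\lceil8\log(4K)\rceil$, and let $\rho$ be the normalized Hamming distance on $\{0,1\}^q$. By the Gilbert–Varshamov bound, there is a set $\mathcal C$ of $4K$ words with pairwise distances at least $1/4$. The games are indexed by $(\theta^1,\dots,\theta^J)\in\mathcal C^J$.

Put $c_j=\frac14+(J+1-j)\gamma$. Play starts at a state $o$. Round $j$ has parameter $\theta=\theta^j$ and two stages.

- **Stage $2j-1$.** At $o$, the learner chooses $a\in\mathcal C$ and earns $\gamma\mathbb 1\{a=\theta\}$. The next state is $(a,i,i',x)$, where $i,i'$ are independent and uniform in $[q]$. The bit $x$ equals $\theta_{i'}$ with probability $\frac12+\gamma$.
- **Stage $2j$.** Let $u=\mathbb 1\{a_i\ne\theta_i\}$ and $v=\mathbb 1\{x\ne\theta_{i'}\}$. The opponent may *pass*, which returns to $o$ with no reward. Or it may *stop*, which pays $c_{j+1}-\frac14(u+v-1)$ and leads to an absorbing state with no reward.

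At stage $H$, the state $o$ pays $c_{J+1}=\frac14$. Rewards are nonnegative, and their total is at most $\frac12+J\gamma\le1$.

Backward induction gives $V^*_{2j}=c_{j+1}-uv/4$ and
$$Q^*_{2j-1}(o,a)=\gamma\mathbb 1\{a=\theta\}+c_{j+1}-\tfrac14\big(\tfrac12-\gamma\big)\rho(a,\theta).$$
In particular, $V^*_{2j-1}(o)=c_j$ in every game.

**EC property.** Let $\mathcal F_h$ be the set of possible functions $Q_h^*$. Let $\mathcal G_h$ be the set of backups of $\mathcal F_{h+1}$ in all games of the family. Take the products over $h$, and use the loss of Example 3.3 with max-min values.

Since $|\mathcal F_h|\le4K$ and $|\mathcal G_h|\le(4K)^2$, we have $\log N=O(\log K)$. The loss is decomposable by the choice of $\mathcal G$. The max-min policy of $f$ guarantees $\mathbb E[f_h\mid s_h]\ge V_{h,f}(s_h)$ against any opponent, so telescoping gives dominance with $\kappa=2$.

To verify (E1), we use Lemma B.1. Errors vanish at stage $H$ and at the absorbing state. At an even stage, the error of the hypothesis with word $\vartheta$ is linear in $\vartheta-\theta$, so these errors span at most $q$ dimensions.

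At stage $2j-1$, let $\vartheta$ and $\vartheta'$ be the words of $f_{2j-1}$ and $f_{2j}$. The Bellman residual, which is twice the error, equals
$$
\mathcal E(a)=\gamma\big(\mathbb 1\{a=\vartheta\}-\mathbb 1\{a=\theta\}\big)-\tfrac14\big(\tfrac12-\gamma\big)\rho(a,\vartheta)+\tfrac14\big(\tfrac12-\gamma+2\gamma\rho(\vartheta',\theta)\big)\rho(a,\vartheta').
$$
Let $\mathcal V$ be the span of $1,a_1,\dots,a_q$ and $\mathbb 1\{a=\theta\}$. There are three cases.

1. If $\vartheta=\vartheta'=\theta$, then $\mathcal E=0$.
2. If $\vartheta=\vartheta'\ne\theta$, the last two terms sum to $\frac\gamma2\rho(\vartheta,\theta)\rho(a,\vartheta)$. Thus $\gamma/32\le|\mathcal E(a)|\le\gamma$ for every $a\in\mathcal C$, and $|\mathcal E|$ is comparable to the constant $\gamma\in\mathcal V$.
3. If $\vartheta\ne\vartheta'$, then $g=\mathcal E-\gamma\mathbb 1\{a=\vartheta\}$ lies in $\mathcal V$. Moreover $g(\vartheta)\ge\frac1{64}-\gamma\ge\gamma$, so $|g|\le|\mathcal E|\le2|g|$.

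Lemma B.1 with $c=64$ and $p=q+2$ gives $d=O(\log K)$.

**Regret.** Let the opponent always pass, and draw the words independently and uniformly from $\mathcal C$. The expected regret is $\gamma$ times the expected number of pairs (episode, round $j$) in which $a\ne\theta^j$.

Fix $j$ and the other words. Let $E$ be the event that the learner ever plays $\theta^j$ in round $j$. Deleting the reward $\gamma\mathbb 1\{a=\theta^j\}$ from that round does not change the probability of $E$. Let $P_{\theta^j}$ be the law of the interaction after this deletion.

Let $P_0$ be the law when, in addition, the bit $x$ of round $j$ is fair. This law does not depend on $\theta^j$. So the average of $P_0(E)$ over $\theta^j$ is at most $K/|\mathcal C|=1/4$.

Also, $\mathrm{KL}(P_{\theta^j}\|P_0)\le4K\gamma^2=1/9$. By Pinsker's inequality, the total variation distance is below $1/4$. Hence $E$ has probability at most $1/2$.

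Summing over $j$, the expected regret is at least $JK\gamma/2=(H-1)\sqrt K/24$. ∎

## E Proof of Lemmas

### E.1 Proof of Lemma C.1

The function $F_t$ is continuous on $[0,1]$. Therefore (4.1) leaves three cases:

- $F_t(w_t)=0$;
- $w_t=0$ and $F_t(0)\le0$;
- $w_t=1$ and $F_t(1)>0$.

In each case, $F_t(w_t)(Y_t-w_t)\le0$. The update (4.2) changes $M_0+\sum_\Delta M_\Delta$ by half of this quantity. All terms are positive and their sum starts at $2$, so each term stays at most $2$.

For $|x|\le\frac12$ we have $\log(1+x)\ge x-|x|/2$. Using $|Y_t-w_t|\le Y_t+w_t$, we obtain
$$\tfrac14\sum_t\|u_t\|^2(Y_t-3w_t)\le\log(2|\mathcal D|)\le\iota,\qquad \tfrac14\sum_t(w_t-3Y_t)\le\log2 .$$
These are the two claims. ∎

### E.2 Proof of Lemma C.2

Fix a block, a direction $\Delta\in\mathcal D$ and a hypothesis $f$. Write $u_t=u_{t,\Delta}(w_t)$, $e_t=e(z_t,f)$ and $X_t=\langle u_t,y_t(f)\rangle\in[-1,1]$. The vector $u_t$ is determined before $\zeta_t$ is drawn, so the conditional mean of $X_t$ is $\langle u_t,e_t\rangle$.

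Since $e^{x-x^2}\le1+x$ for $x\ge-\frac12$, the process
$$\exp\sum_t\big(\alpha X_t-\alpha^2X_t^2-\alpha\langle u_t,e_t\rangle\big)$$
is a supermartingale for $\alpha=\pm\frac1{12}$.

Choose at most $N$ hypotheses whose losses $\ell(\cdot;f,f)$ approximate those of all others to within $2/T$. Apply Ville's inequality to these hypotheses, all directions, both signs, both scores and all blocks. The total failure probability is at most $4mN^3e^{-\iota}=\delta/2$.

A block has at most $T$ samples, so passing to an arbitrary $f$ costs at most $5$. Thus, on every initial segment,
$$\Big|\sum_t\langle u_t,y_t(f)-e_t\rangle\Big|\le\frac1{12}\sum_t\|u_t\|^2\|y_t(f)\|^2+12\iota+5.\tag{E.1}$$

Now take $f\in\mathscr B^{k-1}$ and sum over $k(t)\le k$. The confidence sets are nested, so $\|y_t(f)\|^2\le Y_t$. Put
$$P=\sum_t\psi_t(\|\Delta(z_t)\|)=\sum_t\langle u_t,\Delta(z_t)\rangle .$$
Since $\sum_t\|u_t\|^2w_t\le P$, Lemma C.1 bounds the right side of (E.1) by $P/4+15\iota$. For the plain score this bound holds directly, because its weights equal $1\ge Y_t$. The rest of the proof applies to both scores.

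*Upper bound.* The score in direction $\Delta$ is at most
$$\sum_t\|u_t\|\big(\|e_t\|-\tfrac14\|\Delta(z_t)\|\big)+15\iota .$$
A summand is positive only if $\|\Delta(z_t)\|<4\|e_t\|$. In that case $\|u_t\|\le4\|e_t\|/(w_t+4\tau\|e_t\|)$, so the summand is at most $4\psi_t(\|e_t\|)$. Hence $S^k(f)\le4\Psi^k(f)+\beta$.

*Lower bound.* Choose $\Delta\in\mathcal D$ within $4/T$ of $\Delta_{f,\mathcal Tf}=e(\cdot,f)$. Then $\sum_t\langle u_t,e_t\rangle\ge P-4$ and $P\ge\Psi^k(f)-4$. Hence
$$S^k(f)\ge(P-4)-\tfrac12P-\big(\tfrac14P+15\iota\big)\ge\tfrac14\Psi^k(f)-18\iota .$$
This completes the proof. ∎

### E.3 Proof of Lemma C.3

We use the probabilistic deletion method in the following form.

**Thinning.** *Let $p_t\in[0,1]$ and $a_{st}\ge0$ satisfy $\sum_{s<t}p_s\min\{1,a_{st}\}\le\frac12$ for all $t$. Then some index set $I$ has $|I|\ge\frac12\sum_tp_t$ and $\sum_{s\in I,\,s<t}a_{st}<1$ for all $t\in I$.*

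To see this, select each $t$ independently with probability $p_t$. Keep a selected $t$ if the sum of $\min\{1,a_{st}\}$ over selected $s<t$ is less than one. By Markov's inequality, $t$ is kept with probability at least $p_t/2$. Some outcome therefore gives the required set.

Write $x_t=e_{tt}\le1$. The indices with $x_t\le1/T$ contribute at most $1$ to $\sum_t\psi_t(x_t)$.

**Part (a) under (E1).** Thin the remaining indices with $p_t=\psi_t(x_t)/(2D)$ and $a_{st}=e_{st}^2/x_s^2$. The premise of thinning follows from (C.1).

Repeat each pair $(z_t,f_t)$ with $t\in I$ exactly $n_t=\lceil x_t^{-2}\rceil$ times. Since $n_t\le\min\{T^2,2x_t^{-2}\}$, the new sequence has length at most $T^3$.

For any copy of $t$, the squared errors on copies of earlier indices sum to less than $2$. Those on earlier copies of $t$ sum to less than $1$. Condition (E1) with $\lambda=3$ gives
$$|I|\le\sum_{t\in I}n_tx_t^2\le3d\log(2T^3)\le9dL .$$
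Therefore $\sum_t\psi_t(x_t)\le1+36dLD$.

**Part (a) under (E2).** Let $\epsilon\ge1/T$. Thin the indices with $x_t\in(\epsilon,2\epsilon]$, using $p_t=\psi_t(\epsilon)/(2D)$ and $a_{st}=e_{st}^2/\epsilon^2$. Again (C.1) gives the premise, and (E2) gives $|I|\le d$. Since $\psi_t(2\epsilon)\le4\psi_t(\epsilon)$,
$$\sum_{t:\ \epsilon<x_t\le2\epsilon}\psi_t(x_t)\le16dD.\tag{E.2}$$
Summing over $\lceil\log_2T\rceil$ dyadic ranges gives $\sum_t\psi_t(x_t)\le1+24dLD$.

**Part (b).** If $\tau>T$, the whole sum is at most $1$. So assume $\tau\le T$. We split the errors into three groups.

*Small errors.* The indices with $x_t\le d\iota\tau/T$ contribute at most $d\iota\le dD$, because $\psi_t(x)\le x/\tau$.

*Intermediate errors.* The range $(d\iota\tau/T,\,2/\tau]$ is covered by $O(\log(2+T/(d\iota\tau^2)))$ dyadic ranges. Each obeys (E.2).

*Large errors.* Let $\epsilon_j=2^{2^j}/\tau$ for $j\ge0$, so that $\epsilon_{j+1}=\tau\epsilon_j^2$. The range $(2/\tau,1]$ is covered by $O(\log(2L))$ ranges $(\epsilon_j,\epsilon_{j+1}]$. Thin the indices of one such range, using
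$$p_t=\frac{\psi_t(x_t)}{4D}\le\frac{\epsilon_j^2}{4D},\qquad a_{st}=\frac{e_{st}^2}{\epsilon_j^2}.$$
We check the premise in two parts. Indices $s$ from earlier epochs contribute at most $\sum_se_{st}^2/(4D)\le\frac14$. Indices $s<t$ from the same epoch have $f_s=f_t$, and so $x_s=e_{st}$. They contribute at most $\sum_s\psi_s(e_{st})/(4D)\le\frac14$.

By (E2), $|I|\le d$, so this range contributes at most $8dD$. Adding the three groups proves (b). ∎

### E.4 Proof of Lemma B.1

Given a sequence of length $n$, write $g_{f_j}(z_i)=\langle\theta_j,\phi_i\rangle$, working in the span of $\phi_1,\dots,\phi_n\in\mathbb R^p$. Put
$$\Sigma_j=\frac1n\sum_{i\le n}\phi_i\phi_i^\top+\sum_{i<j}\phi_i\phi_i^\top .$$
The premise of (E1) and the bound $|g_f|\le c$ give $\|\theta_j\|^2_{\Sigma_j}\le2c^2\lambda$. Therefore
$$e_{jj}^2\le2c^4\lambda\min\{1,\|\phi_j\|^2_{\Sigma_j^{-1}}\}\le4c^4\lambda\log\frac{\det\Sigma_{j+1}}{\det\Sigma_j}.$$
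Since $\Sigma_{n+1}=(n+1)\Sigma_1$, the sum over $j$ is at most $4c^4p\lambda\log(n+1)$. ∎
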